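# Global Linear Convergence at a Dimension-Free Rate for Quantized Normal Variance-Mean Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Normal variance-mean mixtures (NVMMs) describe skewed and heavy-tailed signals, and their parameters can be estimated from quantized observations by an expectation conditional maximization (ECM) algorithm. Gao, Yang & Zhao (2026) state that this algorithm converges globally and linearly to a stationary point. We show that this statement is false, and we prove a stronger conclusion for a modified algorithm. The modification adds a closed-form scalar rescaling to each iteration and one initial comparison with a pairwise estimate. For data from the model, with high probability, the iterates converge from every initial point to the unique global maximizer of the likelihood, with a contraction factor independent of the dimension $d$. Without rescaling, the local rate is $1-\Theta(1/d)$. The result covers the Gaussian and $t$ distributions with three quantization levels, and generalized hyperbolic distributions with four levels under a sharp condition on their shape. It covers every sufficiently regular mixing law when the quantizer is fine enough. Under exponential moment conditions on the mixing law, polynomially many samples suffice.

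## 1. Introduction

Sensors, communication receivers and rating systems often keep only a few bits of each measurement. A quantizer with $q\ge2$ levels is given by thresholds $\tau_1<\dots<\tau_{q-1}$. For a signal $x\in\mathbb R^d$, the observation $y=\mathcal Q(x)$ records which of the resulting $q$ intervals contains each coordinate.

Gao et al. (2026) model $x$ by an NVMM and derive an ECM algorithm with closed-form updates. Their main result, Theorem 4, asserts that

$$\|\theta^{(k)}-\theta^\star\|\le c^k\|\theta^{(0)}-\theta^\star\| \tag{1}$$

for a stationary point $\theta^\star$ and a constant $c<1$ independent of the initial point. It does not say whether $\theta^\star$ maximizes the likelihood, or how $c$ depends on $d$. Moreover, its proof treats the Gaussian residual as centered after conditioning on $y$ (following their equation (49)), which it is not. We show that (1) fails for every data set in the usual skewed models.

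In this paper, we obtain a global theorem whose conclusion improves on (1) in two ways. The limit is the global maximum likelihood (ML) estimate, and $c$ is independent of $d$. The central step is an information bound. Quantization to three or more levels retains a dimension-free fraction of the complete-data information, except in the one direction that rescales the mixing variable. One scalar step per iteration removes the slow convergence in that direction.

Since (1) is false, the algorithm or the hypotheses must change. We add two inexpensive steps and show that the unmodified algorithm has both of the defects they address. We also assume that the data come from the model, or have an empirical distribution close to it.

## 2. Problem Formulation

The signal is

$$x=\mu+z\xi+(z\Sigma)^{1/2}\epsilon,$$

where $\epsilon\sim N(0,I_d)$ is independent of $z>0$, and the law of $z$ is known. The parameter $\theta=(\mu,\xi,\Sigma)$ ranges over the set $\Theta$ on which $\Sigma\succ0$. In the *skewed* model $\xi$ is unknown. In the *symmetric* model it is fixed at zero, and all $\xi$-components below are omitted. A direction $h=(a,b,H)$ has norm $\|h\|^2=|a|^2+|b|^2+\|H\|_F^2$.

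Let $p_\theta(y)$ be the probability of $y$. The ML problem is

$$\max_{\theta\in\Theta}L(\theta),\qquad L(\theta)=n\ell(\theta)=\sum_{t=1}^n\log p_\theta(y_t).$$

The observations are independent draws from $p^\circ=p_{\theta^\circ}$, where $\theta^\circ$ lies in

$$\Theta_R=\{\theta:\ \|\mu\|_\infty\le R,\ \|\xi\|_\infty\le R,\ R^{-1}I\preceq\Sigma\preceq RI\},\qquad R\ge1.$$

Neither the maximization nor the initial point is restricted to $\Theta_R$. Some condition on the data is unavoidable. For example, if every first coordinate falls in the top interval, then $\partial L/\partial\mu_1>0$ everywhere.

**Assumption 1 (mixing law).** One of the following holds.

- The model is symmetric and $z\equiv1$. We call this the Gaussian case and set $J=\infty$.
- The variable $\log z$ has an absolutely continuous density $g$ with $J=\int g'^2/g<\infty$. Also $\mathsf E z^{-1}+\mathsf E z^\gamma<\infty$, with $\gamma=1$ in the skewed model and some $\gamma>0$ in the symmetric model.

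The main example is the generalized inverse Gaussian law $\mathrm{GIG}(\lambda,\chi,\psi)$, with density proportional to $z^{\lambda-1}\exp(-(\chi/z+\psi z)/2)$. Assumption 1 covers the generalized hyperbolic (GH) distributions with $\chi,\psi>0$, all $t$ distributions, and the GH skew-$t$ distributions with more than two degrees of freedom. By dominated convergence, it makes $p_\theta(y)$ twice continuously differentiable.

The second assumption concerns only one coordinate. For $\vartheta=(\mu,\xi,\sigma)$ with $\sigma>0$, let $F_\vartheta$ be the distribution function of the scalar $\mu+\xi z+\sigma\sqrt z\,\epsilon$.

**Assumption 2 (scalar identifiability).** There is $C_0$ such that

$$\min\{1,|\vartheta-\vartheta^\circ|\}\le C_0\max_l|F_\vartheta(\tau_l)-F_{\vartheta^\circ}(\tau_l)|$$

for all $\vartheta$ and all $\vartheta^\circ$ with $|\mu^\circ|,|\xi^\circ|\le R$ and $R^{-1}\le(\sigma^\circ)^2\le R$.

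Theorem 3 verifies this assumption. Throughout, $C$ and the constants in $O(\cdot)$ depend only on $R$, the quantizer and the law of $z$.

## 3. Related Work

### 3.1. Convergence of EM

The local rate of EM is the fraction of missing information (Dempster et al., 1977). Nonasymptotic linear rates are known under local contractivity (Balakrishnan et al., 2017), local relative strong convexity (Kunstner et al., 2021), or a logarithmic Sobolev inequality (Caprio & Johansen, 2024). These conditions must be established separately for each model. The closest work on the present model is Gao et al. (2026), whose E-step and CM-step we use.

### 3.2. Parameter Expansion

Rescaling accelerates EM for unquantized $t$ data (Kent et al., 1994; Meng & van Dyk, 1997). Liu et al. (1998) developed this idea into parameter expansion. Our scale step is one Fisher-scoring step for such an expansion parameter. Our contribution is the proof that it gives a dimension-free rate under coarse quantization, with unknown skewness and a general mixing law.

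### 3.3. Quantized Mean and Covariance Estimation

Fotakis et al. (2021) and Kalavasis et al. (2026) estimate a Gaussian mean from general convex cells when the covariance is known. The latter identify nonconcavity as an obstacle to unknown covariance. Dirksen et al. (2022) analyze moment-based estimators of a covariance from quantized data. Our pilot estimate follows the two-step approach to polychoric correlation (Olsson, 1979), and refining a consistent pilot is a classical idea. Our four-level identifiability proof establishes the convex transform order of van Zwet (1964) within the GH family.

## 4. The Rescaled ECM Algorithm

### 4.1. E-step

At the current $\theta$, write $\overline f=n^{-1}\sum_t\mathsf E_\theta[f(x,z)\mid y_t]$ and $u=x-\mu-z\xi$. Compute

$$A=\big(\overline{u/z},\ \overline u\big),\qquad B=\begin{pmatrix}\overline{1/z}&1\\1&\overline z\end{pmatrix},\qquad U=\overline{uu^\top/z}.$$

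In the symmetric model, $A=\overline{u/z}$ and $B=\overline{1/z}$. These are the expectations used by Gao et al. (2026), and we likewise take them to be evaluated exactly. The observed score is the conditional mean of the complete score, so

$$(\nabla_\mu\ell,\nabla_\xi\ell)=\Sigma^{-1}A,\qquad \nabla_\Sigma\ell=\tfrac12\Sigma^{-1}(U-\Sigma)\Sigma^{-1}. \tag{2}$$

### 4.2. CM-step

The maximizer $\theta^+$ of the expected complete log-likelihood, which solves their system (15), is

$$(\mu^+,\xi^+)=(\mu,\xi)+AB^{-1},\qquad \Sigma^+=U-AB^{-1}A^\top. \tag{3}$$

We call $\theta\mapsto\theta^+$ the *plain update*.

### 4.3. Scale Step and Pilot Comparison

Moving along $v(\theta)=(0,\xi,\Sigma)$ is equivalent to rescaling $z$. Our update is

$$\Psi(\theta)=(\mu^+,\alpha\xi^+,\alpha\Sigma^+),\qquad \log\alpha=\frac{\langle\nabla\ell(\theta),v(\theta)\rangle}{J}=\frac{2\xi^\top\Sigma^{-1}\overline u+\operatorname{tr}(\Sigma^{-1}U)-d}{2J}. \tag{4}$$

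It needs no further integrals.

The pilot $\tilde\theta$ is computed once. For each coordinate $i$, choose $\vartheta_i$ to minimize the largest difference, over the thresholds, between $F_{\vartheta_i}(\tau_l)$ and the empirical frequency of $\{x_i<\tau_l\}$. Then choose each $\rho_{ij}=\Sigma_{ij}/(\sigma_i\sigma_j)$ to match the frequency of $\{x_i<\tau_1,x_j<\tau_1\}$. This is a monotone scalar equation.

Given any $\theta^{(0)}$, let $\theta'=\tilde\theta$ if the pilot exists in $\Theta$ and has larger likelihood than $\theta^{(0)}$. Otherwise let $\theta'=\theta^{(0)}$. Set $\theta^{(1)}=\Psi(\theta')$, and $\theta^{(k+1)}=\Psi(\theta^{(k)})$ for $k\ge1$.

## 5. Convergence Analysis

We first determine how many levels are needed.

**Theorem 3.** *Under Assumption 1, Assumption 2 holds in each of the following cases.*

*(a) The model is symmetric and $q\ge3$.*

*(b) The model is skewed, $z\sim\mathrm{GIG}(\lambda,\chi,\psi)$ with $\chi\psi\ge\lambda(1-\lambda)$, and $q\ge4$.*

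*(c) The model is skewed and every point of $[-1/\Delta,1/\Delta]$ is within $\Delta$ of a threshold, where $\Delta>0$ depends only on $R$ and the law of $z$.*

*With fewer levels in (a) or (b), the Fisher information for $d=1$ is singular. If $\chi\psi<\lambda(1-\lambda)$, it is singular at $\vartheta=(0,0,1)$ for some four-level quantizer.*

Part (b) includes the skew-$t$, normal inverse Gaussian and hyperbolic families, with arbitrary thresholds.

Next, let $\mathcal I$ and $\mathcal I_c$ be the Fisher information of $y$ and of $(x,z)$ at $\theta^\circ$. Put

$$\|h\|_{\mathcal I}^2=\langle h,\mathcal Ih\rangle,\qquad v=v(\theta^\circ),\qquad W=\mathcal I_c^{-1}+vv^\top/J.$$

**Proposition 4.** *Under Assumptions 1 and 2, there is $\kappa\in(0,1)$, independent of $d$ and of $\theta^\circ\in\Theta_R$, such that all eigenvalues of $W\mathcal I$ lie in $[\kappa,1]$. The eigenvalues of $\mathcal I$ lie in $[1/(Cd),C]$. Outside the Gaussian case, the smallest is at most $C/d$.*

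This bound leads to the main result.

**Theorem 5.** *Under Assumptions 1 and 2, let $c=1-\kappa/2$. For every $d$, $n$ and $\theta^\circ\in\Theta_R$, there is an event $\mathcal E$ on which $L$ has a unique maximizer $\hat\theta$ over $\Theta$ and, for all $\theta^{(0)}\in\Theta$ and $k\ge0$,*

$$\|\theta^{(k)}-\hat\theta\|_{\mathcal I}\le c^k\|\theta^{(0)}-\hat\theta\|_{\mathcal I},\qquad L(\hat\theta)-L(\theta^{(k+1)})\le c^2\big(L(\hat\theta)-L(\theta^{(k)})\big). \tag{5}$$

*On $\mathcal E$ we also have, for $k\ge1$,*

$$\|\theta^{(k)}-\hat\theta\|\le c^k\min\{1,\ C\sqrt d\,\|\theta^{(0)}-\hat\theta\|\}. \tag{6}$$

*The event has the following properties.*

*(a) It contains every data set whose empirical distribution lies in a neighborhood of $p^\circ$ that does not depend on $n$. Hence, for fixed $\theta^\circ$, its probability tends to one exponentially fast.*

*(b) Suppose that $\mathsf E\exp(s/z)<\infty$ and, in the skewed model, $\mathsf E\exp(sz)<\infty$, for some $s>0$. For $\delta\in(0,1/2)$, its probability is at least $1-\delta$ whenever $n\ge C(d+\log(1/\delta))^{K_0}$, where $K_0$ is an absolute constant.*

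*(c) $\mathsf E\big[\|\hat\theta-\theta^\circ\|^2\,1_{\mathcal E}\big]\le Cd^2/n$.*

Thus $O(\log(1/\varepsilon))$ iterations give Euclidean accuracy $\varepsilon\le1/2$, from any initial point and in any dimension. Part (b) applies to the Gaussian, to every $t$ distribution, and to GH distributions with $\chi,\psi>0$.

The plain update has neither a uniform global rate nor a dimension-free local rate.

**Proposition 6.** *Let Assumption 1 hold.*

*(a) In the skewed model, suppose that $z$ has a positive density on $(0,\infty)$. Fix any quantizer, any data, any $\theta^\star\in\Theta$, and constants $C_1>0$, $c_1\in(0,1)$. Then the plain iterates violate $\|\theta^{(k)}-\theta^\star\|\le C_1c_1^k\|\theta^{(0)}-\theta^\star\|$ for some $\theta^{(0)}$ and $k$.*

*(b) Under Assumption 2, outside the Gaussian case and on $\mathcal E$, the Jacobian of the plain update at $\hat\theta$ has real eigenvalues. The largest lies in $[1-C/d,\ 1-1/(Cd)]$.*

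## 6. Conclusion and Discussion

We have shown that a rescaled ECM algorithm with one pilot comparison converges to the global ML estimate at a dimension-free linear rate. For symmetric mixtures and the principal skewed families, this holds with the fewest levels that work in every dimension. We have not computed $\kappa$ or optimized $K_0$, and for the skew-$t$ family we give no polynomial bound on the sample size. The results count iterations and do not address the cost of the E-step. Approximate E-steps and unknown mixing parameters are left for future work.

## A. The Proof of Theorem 3

For (a) and (b), use as many thresholds as there are scalar parameters. It suffices to show that $\vartheta\mapsto(F_\vartheta(\tau_l))_l$ is injective with nonsingular Jacobian. It is then a diffeomorphism onto an open set, and its inverse is uniformly Lipschitz on small balls around the image of a compact set. With fewer thresholds than parameters, the Jacobian has a kernel, so the information is singular.

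In case (a), $F_\vartheta(\tau)=F((\tau-\mu)/\sigma)$, where $F$ has a continuous positive density. Both properties follow at once.

### A.1. Four Levels

Let $b=\xi/\sigma$ and $X_b=bz+\sqrt z\,\epsilon$. Let $f_b$ be the density of $X_b$, and put $V_b(x)=\mathsf E[z\mid X_b=x]$. Differentiation gives $\partial_b\mathsf P(X_b<x)=-f_b(x)V_b(x)$. With $x=(\tau-\mu)/\sigma$, it follows that

$$\nabla_\vartheta F_\vartheta(\tau)=-\sigma^{-1}f_b(x)\,\big(1,\ V_b(x),\ x-bV_b(x)\big). \tag{7}$$

The conditional law of $z$ is its prior law weighted by $z^{-1/2}\exp(-x^2/(2z)-b^2z/2)$. Hence $V_b$ is continuous and even, and $V_b'(x)=-x\operatorname{Cov}(z,1/z\mid X_b=x)>0$ for $x>0$.

Suppose that every $V_b$ is strictly convex. Then (7) gives a nonsingular Jacobian at any three thresholds. If $x_1<x_2<x_3$ are the quantiles of $X_b$ at three fixed probabilities, then $\partial_bx_l=V_b(x_l)$, and

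$$\partial_b\log\frac{x_3-x_2}{x_2-x_1}=\frac{V_b(x_3)-V_b(x_2)}{x_3-x_2}-\frac{V_b(x_2)-V_b(x_1)}{x_2-x_1}>0.$$

The equations $\tau_l=\mu+\sigma x_l$ therefore determine $b$, and then $\sigma$ and $\mu$.

It remains to prove convexity. The conditional law is $\mathrm{GIG}(a,\chi+x^2,\omega)$, where $a=\lambda-\frac12$ and $\omega=\psi+b^2$. If $\omega=0$, its mean is a positive multiple of $\chi+x^2$, which is strictly convex. Otherwise, put $u=\sqrt\omega\,x$ and $s^2=\chi\omega+u^2$. In terms of the modified Bessel function $K_a$,

$$\omega V_b(x)=sK_{a+1}(s)/K_a(s)=a+h,\qquad h=-sK_a'(s)/K_a(s).$$

Bessel's equation gives $s\,dh/ds=h^2-s^2-a^2$. For $u>0$, let $P=dh/du>0$ and $w=u+\chi\omega/u$. Then $wP=h^2-u^2-\chi\omega-a^2$. Differentiating twice in $u$ shows that, wherever $P'=0$ and $P<1$,

$$wP''=2(P^2-1)-2\chi\omega P/u^3<0. \tag{8}$$

Write $\Lambda=\lambda(1-\lambda)=\frac14-a^2$. The large-argument expansion of $K_a$, which may be differentiated termwise, is

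$$\log K_a(s)=\text{const}-s-\tfrac12\log s-\frac{\Lambda}{2s}+\frac{\Lambda}{4s^2}+O(s^{-3}).$$

Since $P=(u/s)\,dh/ds$, we obtain

$$P=1-\frac{\chi\omega-\Lambda}{2s^2}-\frac{\Lambda}{s^3}+O(s^{-4}). \tag{9}$$

Under (b), either $\chi\omega>\Lambda$ or $\chi\omega=\Lambda>0$, because $\chi=0$ forces $\lambda>1$ by Assumption 1. So $P$ tends to one from below. There are therefore arbitrarily large $u_1$ with $P(u_1)<1$ and $P'(u_1)>0$. If $P'$ had a zero in $(0,u_1)$, then (8) would apply at the largest such zero. This would make $P'$ negative just to its right, a contradiction. Hence $P'>0$ on $(0,\infty)$. Since $V_b$ is even and increases with $|x|$, it is strictly convex.

Conversely, suppose $\chi\psi<\Lambda$. Then $0<\lambda<1$, so $\chi,\psi>0$. At $b=0$ we have $P(0)=0$, while (9) shows that $P$ tends to one from above. Thus $V_0''$ takes both signs. By continuity, the second divided difference of $V_0$ vanishes at some $x_1<x_2<x_3$. With these thresholds, the Jacobian (7) is singular at $(0,0,1)$.

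### A.2. General Mixing Laws

We first show that $F_\vartheta$ determines $\vartheta$. The density satisfies

$$\log f(x)=\beta(x-\mu)+G((x-\mu)^2),\qquad\beta=\xi/\sigma^2.$$

Here $G$ is the logarithm of the Laplace transform of a nondegenerate measure, so it is strictly convex. Suppose that $\vartheta'$ gives the same density and $\mu'\ne\mu$. Choose $k$ so that $\pi(x)=\beta(x-\mu)-k(x-\mu)^2$ has derivative $\beta'$ at $\mu'$. Then $\log f-\pi$ is symmetric about both $\mu$ and $\mu'$, hence periodic. This is impossible for a strictly convex function of $(x-\mu)^2$.

So $\mu'=\mu$. Then $\beta'=\beta$, and $(\xi',\sigma'^2)=\alpha(\xi,\sigma^2)$ for some $\alpha>0$. Comparing characteristic functions, the Laplace transforms of $z$ and $\alpha z$ agree on the curve $\sigma^2t^2/2-i\xi t$. By analyticity they agree on the right half-plane, so $\alpha=1$.

If (c) fails, there are quantizers with $\Delta=1/k$ and parameters $\vartheta_k,\vartheta_k^\circ$ violating Assumption 2 with $C_0=k$. Along a subsequence $\vartheta_k^\circ\to\vartheta^\circ$, and monotonicity gives $F_{\vartheta_k}\to F_{\vartheta^\circ}$ pointwise. The sequence $\vartheta_k$ is bounded, since otherwise division by $|\vartheta_k|$ would give a nontrivial almost sure relation $\mu+\xi z+\sigma\sqrt z\,\epsilon=0$. A limit point cannot have $\sigma=0$, since its law would be supported on a half-line. Hence $\vartheta_k\to\vartheta^\circ$.

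Any limit point of $(\vartheta_k-\vartheta_k^\circ)/|\vartheta_k-\vartheta_k^\circ|$ is now orthogonal to $\nabla F_{\vartheta^\circ}(\tau)$ for every $\tau$. By (7), the functions $1,x,V_b(x)$ are linearly dependent. This is impossible, because $V_b$ is even and nonconstant. ∎

## B. The Proof of Proposition 4

We drop the superscript on the components of $\theta^\circ$. The correlations satisfy $|\rho_{ij}|\le1-R^{-2}$ for $i\ne j$, and $\sum_j\rho_{ij}^2\le R^4$. We use Plackett's (1954) identity: the derivative of the standard bivariate normal distribution function in $\rho$ is its density $\phi_2(\cdot,\cdot;\rho)$.

Let $S_h$ be the complete-data score in direction $h=(a,b,H)$. Given $z$, it is a centered polynomial of degree two in $\epsilon$. We have $\|h\|_{\mathcal I}=\|\mathsf E[S_h\mid y]\|_{L^2}$ and

$$\mathsf ES_h^2=\langle h,\mathcal I_ch\rangle=\mathsf E\big[z^{-1}(a+zb)^\top\Sigma^{-1}(a+zb)\big]+\tfrac12\operatorname{tr}(\Sigma^{-1}H\Sigma^{-1}H). \tag{10}$$

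Since $z$ is nondegenerate in the skewed model, the eigenvalues of $\mathcal I_c$ lie in $[1/C,C]$. In particular, $\|h\|_{\mathcal I}\le C\|h\|$.

### B.1. Marginal Probabilities

**Lemma 7.** *(a) Suppose that the frequencies defining the pilot are within $\eta\le1/(Cd)$ of their values under $\theta^\circ$. Then the pilot exists in $\Theta$ and is within $Cd\eta$ of $\theta^\circ$. The same bound holds for every $\theta\in\Theta$ with $\|p_\theta-p^\circ\|_1\le\eta$.*

*(b) $\mathcal I\succ0$, and $|H_{ii}|\le C\|h\|_{\mathcal I}$ for every $i$.*

*Proof.* By Assumption 2, every $\vartheta_i$ that fits to within $\eta$ is within $2C_0\eta$ of the truth. So minimizers exist and satisfy this bound. Each bivariate probability is continuously differentiable in its parameters, with positive derivative in $\rho_{ij}$. By compactness, the matching equation has a unique solution, within $C\eta$ of the truth. Summing over entries gives the bound, and positive definiteness follows. Any $\theta$ is a pilot for its own probabilities, which completes (a).

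The derivative along $h$ of the probability of any event determined by $y$ is at most $\|h\|_{\mathcal I}$ in absolute value. Differentiating Assumption 2 therefore gives $|a_i|+|b_i|+|H_{ii}|\le C\|h\|_{\mathcal I}$. If $\|h\|_{\mathcal I}=0$, the bivariate probabilities then force $H=0$. ∎

### B.2. Variance Bounds

Assumption 2 requires at least two thresholds. For $l=1,2$, define

$$D_{il}=1\{x_i<\tau_l\},\qquad t_{il}(z)=\frac{\tau_l-\mu_i-z\xi_i}{\sigma_i\sqrt z},\qquad M_{il}(z)=\Phi(t_{il}(z)),$$

and put $Z=D-M(z)\in\mathbb R^{2d}$. In B.2–B.4, bounds are uniform for $z$ in any fixed compact subinterval of $(0,\infty)$, and primes denote derivatives in $z$.

**Lemma 8.** *For every vector $u$ and symmetric matrix $Q$,*

$$\mathsf E[(u\cdot Z)^2\mid z]\le C|u|^2,\qquad \operatorname{Var}(Z^\top QZ\mid z)\le C\|Q\|_F^2.$$

*Proof.* Condition on $z$. We use the standard decomposition $x=X+Y$ into independent Gaussian vectors, with $Y\sim N(0,(z/R)I)$. Write $Z=G+N$, where $G=\mathsf E[Z\mid X]$. Each $G_{il}$ is a centered $C$-Lipschitz function of $X_i$. Given $X$, the blocks $N_i\in\mathbb R^2$ are independent, centered and bounded.

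The Gaussian Poincaré inequality, $\operatorname{Var}f(X)\le\|\operatorname{Cov}X\|_{\rm op}\mathsf E|\nabla f|^2$, gives $\mathsf E(u\cdot G)^2\le C|u|^2$. Conditional independence gives the same bound for $N$. This proves the first claim.

Both $\operatorname{Var}(G^\top QG)$ and $\mathsf E(G^\top QN)^2$ are at most $C\mathsf E|QG|^2\le C\|Q\|_F^2$, by the same two arguments. The terms $N_i^\top Q_{ij}N_j$ with $i<j$ are orthogonal, so their sum has variance at most $C\|Q\|_F^2$. Finally, $\sum_iN_i^\top Q_{ii}N_i$ has conditional variance at most $C\|Q\|_F^2$, and its conditional mean is a $C\|Q\|_F$-Lipschitz function of $X$. ∎

### B.3. Recovering the Mixing Variable

With $k_i=2\sigma_iz^{3/2}/(\tau_2-\tau_1)$, define

$$w_{i1}(z)=\frac{k_i}{d\,\phi(t_{i1})},\qquad w_{i2}(z)=-\frac{k_i}{d\,\phi(t_{i2})}.$$

Since $t_{i2}-t_{i1}=(\tau_2-\tau_1)/(\sigma_i\sqrt z)$, we have $w\cdot M'=1$. Put

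$$\zeta=w\cdot Z,\qquad P=I-M'w^\top,\qquad r=PZ=Z-M'\zeta.$$

Each fixed derivative of $M$ has norm $O(\sqrt d)$. The vector $w$ and its derivatives have norm $O(d^{-1/2})$. Hence $P$ and its derivatives have bounded operator norm.

Now consider any sequence of parameters in $\Theta_R$ with $d\to\infty$. Outside the Gaussian case, fix a compact interval $\mathcal Z\subset(0,\infty)$ with $\mathsf P(z\in\mathcal Z)>0$.

**Lemma 9.** *There are functions $\hat z(y)$ and $\tilde z(y)$ such that $1\{\hat z\in\mathcal Z\}=1\{z\in\mathcal Z\}$ with probability tending to one and, on $\{z\in\mathcal Z\}$,*

$$\tilde z=z+\zeta+o_P(d^{-1/2}),\qquad |D-M(\tilde z)-r|=o_P(1).$$

*Proof.* Let $u(\cdot)$ be a deterministic $C^1$ curve on a compact interval containing $z$ and a random point $z_1$. Cauchy–Schwarz and Lemma 8 give

$$|(u(z_1)-u(z))\cdot Z|\le|z_1-z|^{1/2}\Big(\int(u'(s)\cdot Z)^2ds\Big)^{1/2}=|z_1-z|^{1/2}\,O_P(\sup|u'|). \tag{11}$$

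The same holds with $r$ in place of $Z$.

Let $\hat z$ minimize $|D-M(s)|$ over $s\in[1/K,K]$. On this interval the $t_{il}$ are bounded. When $z$ also lies in it, the formula for $t_{i2}-t_{i1}$ and the minimizing property give

$$d|\hat z-z|^2/C_K\le|M(\hat z)-M(z)|^2\le2(M(\hat z)-M(z))\cdot Z.$$

By (11), $\hat z-z=O_P(d^{-1/3})$ on this event, for each fixed $K$. Letting $K=K_d\to\infty$ slowly enough gives $\hat z-z=o_P(d^{-1/4})$ unconditionally. The first claim follows because $z$ has no atoms.

Set $\tilde z=\hat z+w(\hat z)\cdot(D-M(\hat z))$, replacing it by $1$ if it is not positive. Apart from this replacement,

$$\tilde z-z-\zeta=\big[\hat z-z-w(\hat z)\cdot(M(\hat z)-M(z))\big]+(w(\hat z)-w(z))\cdot Z.$$

The bracket is $O(|\hat z-z|^2)$, since $w\cdot M'=1$. The last term is $o_P(d^{-1/2})$ by (11). Finally, $\zeta=O_P(d^{-1/2})$ by Lemma 8, so Taylor expansion of $M(\tilde z)$ gives the last claim. ∎

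In the Gaussian case, use instead $\mathcal Z=\{1\}$, $w=0$ and $\hat z=\tilde z=1$. The lemma is then trivial.

### B.4. Information on a Hyperplane

Let $\mathcal H=\{h:\sum_iH_{ii}/\sigma_i^2=0\}$. In the Gaussian case, let $\mathcal H$ be the whole space.

**Lemma 10.** *For all sufficiently large $d$, uniformly over $\Theta_R$, we have $\|h\|\le C\|h\|_{\mathcal I}$ on $\mathcal H$.*

*Proof.* Otherwise there is a sequence with $d\to\infty$, $h\in\mathcal H$, $\|h\|=1$ and $\|h\|_{\mathcal I}\to0$. Call a sequence of random variables $F$ *observable* if it is bounded in $L^2$, vanishes when $z\notin\mathcal Z$, and equals $f(y)+o_P(1)$ for some functions $f$. We claim that

$$\mathsf E[FS_h]\to0\quad\text{for every observable }F. \tag{12}$$

Let a subscript $K$ denote clipping to $[-K,K]$. Then $|\mathsf Ef_KS_h|\le K\|h\|_{\mathcal I}\to0$, and $F_K-f_K\to0$ in $L^2$. The $L^4$ norm of a Gaussian polynomial of degree two is at most three times its $L^2$ norm. So $S_h1\{z\in\mathcal Z\}$ is bounded in $L^4$, and Hölder's inequality gives

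$$|\mathsf E(F-F_K)S_h|=O\big(\mathsf P(|F|>K)^{1/4}\big)=O(K^{-1/2}).$$

Letting $K\to\infty$ proves (12).

*Marginal components.* The vector $\dot M(z)=\mathsf E[DS_h\mid z]$ has entries

$$\dot M_{il}=-\phi(t_{il})\Big(\frac{a_i+zb_i}{\sigma_i\sqrt z}+\frac{t_{il}H_{ii}}{2\sigma_i^2}\Big).$$

Thus $|\dot M|+|\dot M'|\le C$. Also $w\cdot\dot M=0$: outside the Gaussian case it equals $(z/d)\sum_iH_{ii}/\sigma_i^2$. Take $F=1\{z\in\mathcal Z\}\,\dot M(z)\cdot r$. By Lemmas 8 and 9 and (11), it is observable through

$$f=1\{\hat z\in\mathcal Z\}\,\dot M(\tilde z)\cdot(D-M(\tilde z)).$$

Since $\mathsf E[rS_h\mid z]=P\dot M=\dot M$, (12) gives $\mathsf E[1\{z\in\mathcal Z\}|\dot M|^2]\to0$. The gaps $t_{i2}-t_{i1}$ are bounded below on $\mathcal Z$, so

$$C|\dot M|^2\ge|a+zb|^2+\sum_iH_{ii}^2.$$

In the skewed model, $z$ is nondegenerate on $\mathcal Z$. In either model, we conclude that $|a|^2+|b|^2+\sum_iH_{ii}^2\to0$.

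Because $\|\cdot\|_{\mathcal I}\le C\|\cdot\|$, we may now assume that $h=(0,0,H)$, where $H$ has zero diagonal and $\|H\|_F=1$. Then $\dot M=0$, and (12) still holds.

*Off-diagonal components.* Let $Q$ have entries $Q_{i1,j1}=H_{ij}$ and zeros elsewhere, and put $\Gamma(z)=\operatorname{Cov}(D\mid z)$. For $i\ne j$,

$$\Gamma_{il,jm}=\int_0^{\rho_{ij}}\phi_2(t_{il},t_{jm};s)\,ds.$$

This entry and its first two derivatives are $O(|\rho_{ij}|)$. The diagonal blocks have bounded derivatives, so $\Gamma,\Gamma',\Gamma''$ have Frobenius norm $O(\sqrt d)$. Therefore $\beta(z)=\mathsf E[r^\top Qr\mid z]=\langle Q,P\Gamma P^\top\rangle$ satisfies $|\beta'|+|\beta''|\le C\sqrt d$. Set

$$F=1\{z\in\mathcal Z\}\big(r^\top Qr-\beta(z)-\beta'(z)\zeta\big).$$

By Lemma 8, $F$ is bounded in $L^2$ and $\mathsf E[|Qr|^2\mid z]\le C$. Lemma 9 then shows that $F$ is observable through

$$f=1\{\hat z\in\mathcal Z\}\big((D-M(\tilde z))^\top Q(D-M(\tilde z))-\beta(\tilde z)\big).$$

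For $z\in\mathcal Z$, we have $\mathsf E[FS_h\mid z]=\langle Q,P\dot\Gamma P^\top\rangle$. Here $\dot\Gamma$, the derivative of $\Gamma$ along $h$, has zero diagonal blocks and

$$\dot\Gamma_{il,jm}=\phi_2(t_{il},t_{jm};\rho_{ij})H_{ij}/(\sigma_i\sigma_j)\qquad(i\ne j).$$

In particular, $\langle Q,\dot\Gamma\rangle\ge1/C$. The sum $\sum_m\phi_2(t_{il},t_{jm};\rho)w_{jm}$ vanishes at $\rho=0$, so at $\rho_{ij}$ it is $O(|\rho_{ij}|/d)$. Consequently,

$$|\dot\Gamma w|^2\le\frac C{d^2}\sum_i\Big(\sum_j|H_{ij}\rho_{ij}|\Big)^2\le\frac C{d^2},$$

$$\|P\dot\Gamma P^\top-\dot\Gamma\|_F\le2|M'||\dot\Gamma w|+|M'|^2|w||\dot\Gamma w|=O(d^{-1/2}).$$

Thus $\liminf\mathsf E[FS_h]>0$, which contradicts (12). ∎

### B.5. The Scale Direction

For each fixed $d$, the matrix $\mathcal I$ is continuous and positive definite on the compact set $\Theta_R$. So the lower bound on $W\mathcal I$ needs proof only for large $d$. In the Gaussian case, Lemma 10 and $\mathcal I\preceq\mathcal I_c$ finish the proof.

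Otherwise, multiplying $(\xi,\Sigma)$ by $\exp(s)$ has the same effect as adding $s$ to $\log z$. The observed score along $v$ is therefore $\mathsf E[S_0\mid y]$, where $S_0=-(g'/g)(\log z)$. Hence $\|v\|_{\mathcal I}^2\le J$. Since $S_0$ is a function of $z$, it is orthogonal to every $S_h$. The observed score along $h$ is $\mathsf E[S_{h-sv}+sS_0\mid y]$ for every $s$, so

$$\|h\|_{\mathcal I}^2\le\min_s\big\{\langle h-sv,\mathcal I_c(h-sv)\rangle+Js^2\big\}=\langle h,W^{-1}h\rangle. \tag{13}$$

The equality is the Sherman–Morrison formula.

For the reverse bound, write $h=h_0+sv$ with $h_0\in\mathcal H$. Some diagonal entry of the matrix component of $h_0$ is at most $\|h_0\|/\sqrt d$ in absolute value. Lemma 7(b) at that coordinate gives

$$|s|\le C\|h\|_{\mathcal I}+C\|h_0\|/\sqrt d.$$

Lemma 10 gives $\|h_0\|\le C(\|h\|_{\mathcal I}+\sqrt J|s|)$. For large $d$, these imply $\|h_0\|+|s|\le C\|h\|_{\mathcal I}$. With (13), we obtain $\kappa W^{-1}\preceq\mathcal I\preceq W^{-1}$.

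Finally, $d/C\le\|v\|^2\le Cd$. Thus $\|W\|_{\rm op}\le Cd$, and $1/(Cd)\le\lambda_{\min}(\mathcal I)\le J/\|v\|^2\le C/d$. ∎

## C. The Proof of Theorem 5

Let $\varepsilon=\varepsilon_0d^{-2}$, where $\varepsilon_0$ is a sufficiently small constant. Let $B^\circ$ be the matrix $B$ formed from the prior moments of $z$. Define $\mathcal E$ as the event that, for some $r\in(0,\varepsilon]$, the following two conditions hold.

- **(E1)** On the closed ball $\mathcal B$ of radius $r$ about $\theta^\circ$, we have $\|\nabla^2\ell+\mathcal I\|_{\rm op}\le\varepsilon$ and $\|B-B^\circ\|_{\rm op}\le\varepsilon$.
- **(E2)** The pilot exists, and $\mathcal L=\{\theta\in\Theta:\ell(\theta)\ge\ell(\tilde\theta)\}$ lies within distance $\varepsilon r$ of $\theta^\circ$.

### C.1. Contraction on the Event

The set $\mathcal L$ is nonempty and compact. By (E1) and Proposition 4, $\ell$ is strictly concave on $\mathcal B$. So the global maximizer $\hat\theta$ exists, is unique and is stationary.

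For $\theta\in\mathcal B$, put $h=\theta-\hat\theta$ and $G=\nabla\ell(\theta)$. Since $\|h\|\le C\sqrt d\,\|h\|_{\mathcal I}$, Taylor's formula gives

$$G=-\mathcal Ih+O(\varepsilon\|h\|),\qquad \ell(\hat\theta)-\ell(\theta)=\tfrac12(1+O(\varepsilon_0))\|h\|_{\mathcal I}^2. \tag{14}$$

In particular, $\|G\|\le C\|h\|\le C\varepsilon$. Equations (2), (3) and (10) yield

$$\theta^+-\theta=\big(\Sigma(G_\mu,G_\xi)B^{-1},\ 2\Sigma G_\Sigma\Sigma\big)+O(\|G\|^2)=\mathcal I_c^{-1}G+O(\varepsilon\|G\|). \tag{15}$$

By (4), $\alpha-1=\langle G,v\rangle/J+O(d\varepsilon\|G\|)$. Also $\Psi(\theta)=\theta^++(\alpha-1)v(\theta^+)$, with $v(\theta^+)=v+O(\varepsilon)$. Combining these estimates,

$$\Psi(\theta)-\hat\theta=(I-W\mathcal I)h+O(d^{3/2}\varepsilon\|h\|).$$

The operator $W\mathcal I$ is self-adjoint in the $\mathcal I$ inner product. Proposition 4 therefore gives

$$\|\Psi(\theta)-\hat\theta\|_{\mathcal I}\le(1-\kappa+C\varepsilon_0)\|h\|_{\mathcal I}. \tag{16}$$

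If $\theta\in\mathcal L$, then $\|\Psi(\theta)-\hat\theta\|\le C\sqrt d\,\varepsilon r$, so $\Psi(\theta)\in\mathcal B$. For small $\varepsilon_0$, (14) and (16) show that the likelihood gap is multiplied by at most $c^2$. Hence $\Psi(\mathcal L)\subset\mathcal L$. Since $\theta'\in\mathcal L$ and $L(\theta')\ge L(\theta^{(0)})$, the second inequality in (5) follows.

Next, we claim that

$$\|\theta'-\hat\theta\|_{\mathcal I}\le(1+C\varepsilon_0)\|\theta^{(0)}-\hat\theta\|_{\mathcal I}.$$

For $\theta^{(0)}\in\mathcal B$, this follows from (14). Otherwise, the left side is at most $C\varepsilon r$ and the right side is at least $r/(C\sqrt d)$. Choose $\varepsilon_0$ so that $(1+C\varepsilon_0)(1-\kappa+C\varepsilon_0)\le c$. Then (16) gives the first inequality in (5). Comparing norms, and using $\|\theta'-\hat\theta\|\le2\varepsilon^2$, gives (6).

Finally, (14) at $\theta^\circ$ gives $\|\hat\theta-\theta^\circ\|\le2\|\mathcal I^{-1}\nabla\ell(\theta^\circ)\|$. Part (c) follows from

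$$\mathsf E\|\mathcal I^{-1}\nabla\ell(\theta^\circ)\|^2=\frac{\operatorname{tr}\mathcal I^{-1}}n\le\frac{\operatorname{tr}W}{\kappa n}\le\frac{Cd^2}n.$$

### C.2. Proof of Part (a)

Let $\hat p$ be the empirical distribution on the finitely many cells. Both $\nabla^2\ell$ and $B$ are continuous in $(\theta,\hat p)$. At $(\theta^\circ,p^\circ)$ they equal $-\mathcal I$ and $B^\circ$. Hence (E1) holds for a fixed $r$ and all $\hat p$ near $p^\circ$.

As $\hat p\to p^\circ$, Lemma 7 gives $\tilde\theta\to\theta^\circ$. Every $\theta\in\mathcal L$ then satisfies $\mathrm{KL}(\hat p\|p_\theta)\le\mathrm{KL}(\hat p\|p_{\tilde\theta})\to0$. Pinsker's inequality and Lemma 7 give (E2). The probability statement follows from Hoeffding's inequality.

### C.3. Proof of Part (b)

Put $m=d+\log(n/\delta)$ and $r=n^{-1/4}$. Write $\mathrm{poly}$ for any quantity bounded by $Cm^K$ with an absolute exponent $K$. For suitable $C$ and $K_0$, the assumption on $n$ ensures $\mathrm{poly}\cdot r\le\varepsilon$ for each of the finitely many such quantities below.

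*Condition (E1).* Up to a factor free of $\theta$, the complete density is $\exp(\langle\omega(\theta),T\rangle-\varphi(\theta))$, where

$$T=(xx^\top/z,\ x/z,\ 1/z,\ x,\ z).$$

The last two components are omitted in the symmetric model. The functions $\omega$ and $\varphi$ are obtained by expanding the Gaussian exponent. Their first three derivatives are $\mathrm{poly}$ on $\mathcal B$.

We have $|T|\le Cd(z+1/z)+C|\epsilon|^2$, without the term $z$ in the symmetric model. Hence $\mathsf E\exp(|T|/(Cd))\le C$.

Call $y$ *common* if $p^\circ(y)\ge q^{-d}\delta/(4n)$. With probability at least $1-\delta/4$, all observations are common. For common $y$, we have $\mathsf E[\exp(|T|/(Cd))\mid y]\le\exp(Cm)$. Jensen's inequality then gives

$$\mathsf E[\exp(|T|/(Cm^2))\mid y]\le2.$$

So $\Lambda_y(u)=\log\mathsf E[\exp\langle u,T\rangle\mid y]$ has $\mathrm{poly}$ derivatives of orders one to three when $|u|\le1/(Cm^2)$, after enlarging $C$. Now

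$$\log p_\theta(y)=\log p^\circ(y)+\Lambda_y(\omega(\theta)-\omega(\theta^\circ))-\varphi(\theta)+\varphi(\theta^\circ),$$

and the conditional moments entering $B$ are components of $\nabla\Lambda_y$. Thus $\nabla^2\ell$ and $B$ are $\mathrm{poly}$-Lipschitz on $\mathcal B$.

At $\theta^\circ$, each entry of $\nabla\ell$, $\nabla^2\ell$ and $B$ is an average of independent variables. These variables are $\mathrm{poly}$ on common cells, and have $\mathrm{poly}$ second moments because $\mathsf E|T|^4$ is $\mathrm{poly}$. Setting them to zero on the other cells changes their means by at most $\mathrm{poly}/\sqrt n$. Hoeffding's inequality and a union bound give, outside a further event of probability $\delta/4$,

$$\|\nabla\ell\|+\|\nabla^2\ell+\mathcal I\|_{\rm op}+\|B-B^\circ\|_{\rm op}\le\mathrm{poly}/\sqrt n\quad\text{at }\theta^\circ. \tag{17}$$

Together with the Lipschitz bound, this proves (E1).

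*Condition (E2).* Outside another event of probability $\delta/4$, Hoeffding's inequality and Lemma 7 give $\|\tilde\theta-\theta^\circ\|\le\mathrm{poly}/\sqrt n$. By (17) and (E1),

$$L(\tilde\theta)\ge L(\theta^\circ)-\mathrm{poly}. \tag{18}$$

To control all of $\Theta$, we use a bracketing argument in the manner of Wong & Shen (1995). Let $X=(1,z,\sqrt z\,\epsilon)$. For any $\theta$, the event $\{x_i<\tau_l\}$ equals $\{a\cdot X<0\}$ for a unit vector $a=(a_0,a_1,a')\in\mathbb R^{d+2}$, with $a_1=0$ in the Gaussian case. We claim that, for some $\gamma'>0$ independent of $d$ and $a$,

$$\mathsf P(|a\cdot X|\le s)\le Cs^{\gamma'}\qquad(0<s<1/4). \tag{19}$$

Write $a\cdot X=a_0+|a'|N\sqrt z+a_1z$, with $N$ standard normal and independent of $z$. There are three cases.

- If $|a'|\ge1/2$, conditioning on $z$ gives the bound $Cs\,\mathsf Ez^{-1/2}$.
- If $|a'|<1/2$ and $z\equiv1$, then $|a_0|\ge\sqrt3/2$. The density of $|a'|N$ is uniformly bounded outside $(-1/2,1/2)$, which gives (19).
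- Otherwise, condition on $N$. We obtain a quadratic in $\sqrt z$ with a coefficient of modulus at least $1/2$. By Remez's inequality, a quadratic $\pi$ on an interval of length $K$ satisfies $|\pi|\le s$ on a set of measure at most $CK(s/\sup|\pi|)^{1/2}$. On $[0,s^{-1/8}]$, this measure is $O(s^{3/8})$. Since $\sup g\le\int|g'|\le\sqrt J$, the density of $\sqrt z$ is $O(s^{-1/8})$ above $s^{1/8}$. The moments in Assumption 1 bound both remaining tails by a power of $s$.

Two unit vectors within distance $\eta$ give different signs only if $|a\cdot X|\le\sqrt\eta$ or $|X|>\eta^{-1/2}$. After decreasing $\gamma'$, this has probability at most $Cd\eta^{\gamma'}$. Take a maximal $\eta$-separated set of the arrays of $(q-1)d$ unit vectors arising from $\Theta$, with $\log(1/\eta)=Cm$. We obtain $\mathcal N\subset\Theta$, with $\log|\mathcal N|\le Cm^3$, such that each $\theta$ has some $\bar\theta\in\mathcal N$ with

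$$p_\theta(y)\le u(y):=p_{\bar\theta}(y)+q^{-d}/n\quad\text{for all }y.$$

Since $\sum_yu(y)=1+1/n$,

$$\mathsf E\prod_t\big(u(y_t)/p^\circ(y_t)\big)^{1/2}\le\exp\Big(\tfrac12-\tfrac n2\|\sqrt u-\sqrt{p^\circ}\|_2^2\Big).$$

Markov's inequality and a union bound show that, with probability at least $1-\delta/4$, every $\theta\in\Theta$ satisfies

$$L(\theta)-L(\theta^\circ)\le Cm^3-n\|\sqrt u-\sqrt{p^\circ}\|_2^2.$$

For $\theta\in\mathcal L$, combine this with (18) and $\|u-p_\theta\|_1=1/n$. We get $\|p_\theta-p^\circ\|_1\le\mathrm{poly}/\sqrt n$. Lemma 7 then gives $\|\theta-\theta^\circ\|\le\mathrm{poly}/\sqrt n\le\varepsilon r$, which is (E2). ∎

## D. The Proof of Proposition 6

(a) Start from

$$\mu=(\tau_1-1,0,\dots,0),\qquad\xi=(1,0,\dots,0),\qquad\Sigma=\operatorname{diag}(s^2,1,\dots,1).$$

As $s\to0$, the first coordinate tends to $\tau_1-1+z$, and every cell has a positive limiting probability. Hence $L(\theta^{(0)})\ge\log p_0$ for some $p_0>0$ and all small $s$. The plain update is an EM step and does not decrease $L$. So $p_{\theta^{(k)}}(y_t)\ge p_0$ for all $k$ and $t$.

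At any iterate, $\mathsf E_\theta[u_1^2/z]=\Sigma_{11}$. Therefore (3) gives $\Sigma_{11}^+\le U_{11}\le\Sigma_{11}/p_0$, and $\Sigma_{11}^{(k)}\le s^2p_0^{-k}$.

The initial points are bounded, so we can fix $k$ with $C_1c_1^k\|\theta^{(0)}-\theta^\star\|<\Sigma_{11}^\star/2$ for all small $s$. For $s$ small enough, $\|\theta^{(k)}-\theta^\star\|\ge\Sigma_{11}^\star-s^2p_0^{-k}>\Sigma_{11}^\star/2$.

(b) Since $\nabla\ell(\hat\theta)=0$ and $B$ is continuous, the first equality in (15) shows that the Jacobian is $I+V\nabla^2\ell(\hat\theta)$. Here $V$ is symmetric, with eigenvalues in $[1/C,C]$. The eigenvalues of $-V\nabla^2\ell(\hat\theta)$ are therefore real, and the smallest is within a constant factor of $\lambda_{\min}(-\nabla^2\ell(\hat\theta))$. By (E1) and Proposition 4, the latter lies in $[1/(Cd),C/d]$. ∎
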